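\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\sket}[1]{|#1\rangle\!\rangle}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\EPR}{\mathsf{EPR}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Agnostic tomography of Clifford and Clifford+$T$ unitaries\\
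with near-optimal query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given queries to an unknown $n$-qubit process, proper agnostic tomography of
Cliffords asks for a Clifford unitary whose fidelity with the process is within
$\eps$ of the best possible. Dutt, Jacobs, Jeang, Mehraban and Podolskii solved
this problem for unitary processes with $\poly(n,(1/\eps)^{\log(1/\eps)})$
queries and time. We reduce the number of queries to
$O(n/\eps)+\widetilde O(1/\eps^2)$, keep the same time bound, and allow the
process to be any channel. For channels, the first term is optimal and the second
is optimal up to logarithms. Under the quantum exponential time hypothesis, the
exponent in the running time is optimal up to a constant factor, even for
unitaries. We also extend the theorem from Cliffords to circuits with at most $t$
$T$ gates. We find such a circuit with near-optimal fidelity from
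$(n/\eps+1/\eps^2)\,\poly(t,\log(1/\eps))$ queries, in time
$\poly(n)\,2^{O((t+\log(1/\eps))^2)}$.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\section{Introduction}

An unknown $n$-qubit Clifford unitary can be identified from $O(n)$ queries
\cite{Low09,Mon17}. Efficient learners are also known for several families of
Clifford circuits with added $T$ gates \cite{LC22,LOLH24,AJEB26}. These
algorithms assume that the process lies in the class being learned, or very near
it. Agnostic process tomography \cite{WLKD25} drops the assumption. The process is
arbitrary, and the learner must compete with the best member of the class. The
learner is \emph{proper} if its output is itself a member of the class.

Dutt, Jacobs, Jeang, Mehraban and Podolskii \cite{DJJMP26} gave the first proper
agnostic learner for Cliffords that runs in time polynomial in $n$. It is built on
the stabilizer bootstrapping algorithm of Chen, Gong, Ye and Zhang \cite{CGYZ25}.
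At accuracy $\eps$, both its running time and its number of queries are
$\poly(n,(1/\eps)^{\log(1/\eps)})$. Arunachalam, Dutt, Grewal and Gupte
\cite{ADGG26} later obtained fully polynomial algorithms with weaker guarantees:
either the fidelity is only a fixed power of the optimum, or the output is
improper. At the other extreme, classical shadows \cite{HKP20} solve the proper
problem with $O(n^2/\eps^2)$ queries, by a search over all $2^{\Theta(n^2)}$
Cliffords. This leaves a gap.
\begin{quote}\centering
\emph{How many queries and how much time does it take to find a near-optimal
Clifford, and can one algorithm achieve both bounds?}
\end{quote}
Cliffords are the first level of a hierarchy, indexed by the number of $T$ gates,
that eventually approximates every unitary. The next question was posed in
\cite[Section~1.3]{DJJMP26}.
\begin{quote}\centering
\emph{Does proper agnostic tomography extend to circuits with a few $T$ gates?}
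\end{quote}

\subsection{Main results}

Let $\Phi$ be an unknown $n$-qubit channel and let $\rho$ be its Choi state. For
a unitary $V$ write $\sket V=(V\otimes I)\ket{\EPR_n}$ and
\[
F(V)=\langle\!\langle V|\rho|V\rangle\!\rangle .
\]
If $\Phi$ applies a unitary $U$, then $F(V)=4^{-n}|\Tr(U^\dagger V)|^2$, which is
the objective of \cite{DJJMP26}. Let $\calT_t(n)$ be the set of unitaries computed
by $n$-qubit circuits with any number of Clifford gates and at most $t$ $T$ gates.
Put $\opt_t=\max_{V\in\calT_t(n)}F(V)$ and $\opt=\opt_0$. Our algorithms use
$\Phi$ only to prepare copies of $\rho$, so they need no inverse or controlled
queries.

\paragraph{Agnostic tomography of Cliffords.}
Our first theorem replaces the quasipolynomial query complexity of
\cite[Theorem~1.1]{DJJMP26} by a near-optimal one.

\begin{theorem}\label{thm:cliff}
Let $\eps,\delta\in(0,1/2]$. There is an algorithm that, given queries to an
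arbitrary $n$-qubit channel, does the following with probability at least
$1-\delta$. It outputs a Clifford unitary $V$ with $F(V)\ge\opt-\eps$, after
\[
O\!\left(\frac n{\tau_*}\log\frac1\delta\right)
+\frac1{\eps^2}\,\polylog\!\left(\frac1{\eps\delta}\right)
\]
queries and $\poly\big(n,(1/\eps)^{\log(2/\tau_*)},\log(1/\delta)\big)$ time. Here
$\tau_*=\max\{\opt,\eps\}$, and the algorithm is not told $\opt$.
\end{theorem}

For example, take $\opt$ constant and $\eps=n^{-0.49}$. The algorithm then makes
$O(n)$ queries, which is of the same order as for a noiseless Clifford.

\paragraph{Agnostic tomography of circuits with few $T$ gates.}
Our second theorem answers the second question.

\begin{theorem}\label{thm:T}
Let $\eps,\delta\in(0,1/2]$, let $t\ge0$, and put
$\ell=t+\lceil\log(1/\eps)\rceil$. There is an algorithm that, given queries to an
arbitrary $n$-qubit channel, outputs with probability at least $1-\delta$ a
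circuit $V\in\calT_t(n)$ with $F(V)\ge\opt_t-\eps$. It uses
\[
\left(\frac n\eps+\frac1{\eps^2}\right)\poly\!\left(\ell,\log\frac1\delta\right)
\]
queries and $\poly(n,2^{\ell^2},\log(1/\delta))$ time.
\end{theorem}

The query complexity is polynomial in $t$. The time bound that \cite{DJJMP26}
obtain for $t=0$ now holds for all $t=O(\log(1/\eps)+\sqrt{\log n})$. The closest
earlier results concern states of stabilizer dimension at least $n-t$. They are a
quasipolynomial agnostic learner \cite{CGYZ25} and an improper one running in time
$\poly(n,2^t,1/\eps)$ \cite{ADGG26}. Applied to $\rho$, they return a state that
need not be the Choi state of any unitary, and they do not control the $T$-count.

\paragraph{Lower bounds.}
Neither resource in Theorem~\ref{thm:cliff} can be reduced by much.

\begin{theorem}\label{thm:lower}
Consider algorithms that output a Clifford $V$ with $F(V)\ge\opt-\eps$ with
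probability at least $0.9$, where $\eps\le1/8$.
\begin{enumerate}
\item[(i)] For $3\eps\le\tau\le1$, such an algorithm needs $\Omega(n/\tau)$ queries
on channels with $\opt\ge\tau$. On general channels it needs
$\Omega(n/\eps+1/\eps^2)$ queries.
\item[(ii)] Assume the quantum exponential time hypothesis. There is a constant
$c>0$ for which the following hold, even if the input is a diagonal unitary and
inverse and controlled queries are allowed. No such algorithm runs in time
$\poly(n)\,(1/\eps)^{c\log(1/\eps)}$. For each small enough constant $\tau$, none
runs in time $O((n/\eps)^{c\log(1/\tau)})$ under the promise $\opt\ge\tau$.
\end{enumerate}
\end{theorem}

The last statement separates Cliffords from stabilizer states. Stabilizer states
with fidelity at least $\tau$ can be learned in time
$\poly(n,1/\eps)\,(1/\tau)^{O(\log(1/\tau))}$ \cite{CGYZ25}, where the degree of
the polynomial does not depend on $\tau$. For Cliffords the degree must grow like
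$\log(1/\tau)$. The exponential time hypothesis was used earlier by Leone, Eisert
and Oliviero \cite{LEO26} to prove a quasipolynomial lower bound for membership in
the stabilizer polytope.

\subsection{Technical overview}

\paragraph{Why the earlier algorithm makes many queries.}
Stabilizer bootstrapping \cite{CGYZ25} guesses a stabilizer of the target state,
post-selects on it, and samples from the new state to make its next guess. A run
succeeds with inverse quasipolynomial probability, and every run consumes new
copies. We keep the idea of post-selecting on guessed stabilizers. We arrange that
all guesses come from one set of samples and are tested on one block of copies.

\paragraph{All guesses from one set of Bell samples.}
Let $\phi$ be a stabilizer state with fidelity $\tau$. At least a $\tau^2$ fraction
of Bell samples land in a fixed coset of its stabilizer group, and the sum of two
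such samples is a stabilizer of $\phi$. These stabilizers may be far from uniform.
Parseval's identity shows, however, that all but $O(1/\tau^2)$ error syndromes are
detected with constant probability. Hence $O(\log(1/\tau))$ sums remove almost all
the weight of those syndromes. The key observation is that the exceptional
syndromes that remain undetected form a \emph{subspace}, whose dimension is then
$O(\log(1/\tau))$. So post-selection leaves a state that is nearly supported on a
code with few logical qubits (Lemma~\ref{lem:isolate}).

If no neighboring stabilizer state has nearly twice the fidelity of $\phi$, a few
more sums isolate $\phi$ itself. It is enough to find such states, by the
walk-and-round argument of \cite{DJJMP26}, which follows \cite{BC26}. Thus
$\widetilde O(1/\eps^2)$ Bell samples determine a quasipolynomial list of
projectors, one of which reduces our task to learning at fidelity $0.99$.

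\paragraph{Testing all guesses on one block.}
For each projector we build a circuit that post-selects, learns a stabilizer state,
rounds it to a Clifford, and reports a score. We design the score to be nearly
deterministic for \emph{every} projector, including those on which the learner
behaves unpredictably. A search in the style of B\u adescu and O'Donnell
\cite{BO21} can then compare all the scores on a single block of copies. The
$O(n/\tau)$ copies needed for learning are paid for once.

\paragraph{Adding $T$ gates.}
The isolation lemma applies to codes as well as to states. After post-selection we
learn the small code, which consists mostly of EPR pairs. Conjugating a circuit by
a Clifford on those qubits barely changes its fidelity. This symmetry moves the
unknown part of an optimal circuit onto $O(\ell)$ known qubits, where exhaustive
search is affordable. It is an agnostic counterpart of the compression of
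non-Clifford gates used in \cite{LOLH24,GIKL25}.

\subsection{Open questions}
\begin{enumerate}
\item Our query lower bounds use channels that are not unitary. Are
$\Omega(n/\eps)$ forward queries also necessary for unitaries?
\item Our algorithms measure many copies jointly, so they need more quantum memory
than the algorithm of \cite{DJJMP26}. Can the same bounds be reached with two-copy
measurements?
\item Can the logarithmic factors in the term $\widetilde O(1/\eps^2)$ be removed?
\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:prelim} collects standard facts and proves the search lemma.
Sections~\ref{sec:cliff}, \ref{sec:T} and~\ref{sec:lower} prove
Theorems~\ref{thm:cliff}, \ref{thm:T} and~\ref{thm:lower}, respectively.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic definitions and notation}

We write $\log$ for the base-two logarithm, and we identify states or unitaries
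that differ by a phase. The Choi state $\rho$ has $N=2n$ qubits, split into halves
$A$ and $B$. For a vector $\psi$ put $F(\psi)=\bra\psi\rho\ket\psi$, so that
$\sqrt{F(\psi)}=\|\rho^{1/2}\psi\|$ is a seminorm. We often use
$(C\otimes D)\sket V=\sket{CVD^{\mathsf T}}$.

Hermitian Pauli operators $W_x$ are indexed by $x\in\FF^{2N}$ and satisfy
$W_xW_y=(-1)^{[x,y]}W_yW_x$. The symbol $\perp$ refers to this symplectic form. A
\emph{code} with isotropic subspace $S$ is the projector $Q$ onto a joint
eigenspace of $\{W_x:x\in S\}$. For $H\le S$ we write $Q_H$ for the code with
subspace $H$ and the same eigenvalues, so $Q\le Q_H$. A stabilizer state is a code
with $\dim S=N$.

Moving Clifford gates past $T$ gates shows that $\calT_t(n)$ consists exactly of
the products
\begin{equation}\label{eq:rot}
C\prod_{i=1}^{t'}\exp(\pm \mathrm i\pi W_{x_i}/8),
\qquad C\text{ Clifford},\quad x_i\in\FF^{2n},\quad t'\le t .
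\end{equation}
So $\calT_t(n)$ can be enumerated in time $2^{O(n^2+nt)}$. There are at least
$2^{n^2+2n}$ Cliffords.

\subsection{Stabilizer structure and Bell sampling}

\begin{fact}[see \cite{AG04,DD03,FCYBC04}]\label{fact:stab}\leavevmode
\begin{enumerate}
\item[(a)] Distinct stabilizer states have squared overlap at most $1/2$.
\item[(b)] If $[x,y]=1$, then $\Tr(W_x\sigma)^2+\Tr(W_y\sigma)^2\le1$ for every
state $\sigma$.
\item[(c)] Every form-preserving linear bijection between subspaces of $\FF^{2n}$
is induced by conjugation by a Clifford. In particular, any $j\le n$ Paulis can be
conjugated simultaneously into the first $j$ qubits.
\item[(d)] Every stabilizer state on $AB$ can be written as
$(C_A\otimes C_B)\ket{\EPR_{n-k}}\ket{0^k}_A\ket{0^k}_B$ with Cliffords
$C_A,C_B$. Here $k$ is the dimension of the part of its subspace that is supported
on $A$.
\end{enumerate}
The Cliffords in (c) and (d) can be computed in polynomial time.
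\end{fact}

A \emph{Bell sample} of $\rho$ \cite{Mon17} is the outcome $y\in\FF^{2N}$ of
measuring $\rho\otimes\rho$ in the basis $(W_y\otimes I)\ket{\EPR_N}$. Its
distribution is
\begin{equation}\label{eq:flat}
p(y)=2^{-N}\Tr(W_y\rho W_y\rho^{\mathsf T})\le2^{-N}.
\end{equation}
This basis diagonalizes every $W_x\otimes W_x$, with eigenvalue $(-1)^{[x,y]}$
times a known sign that depends only on $x$. So one Bell sample gives, for all $x$
at once, a $\pm1$ variable with mean $\Tr(W_x\rho)^2$ \cite{HKP21}.

For isotropic $S$, let $Y_S$ be the set of outcomes on which $W_x\otimes W_x=1$ for
all $x\in S$. It is a coset of $S^\perp$. If $Q$ is a code with subspace $S$, these
operators all fix the range of $Q\otimes Q$. Hence
\begin{equation}\label{eq:coset}
p(Y_S)\ge\Tr(Q\rho)^2 .
\end{equation}
If $\rho$ is supported on $Q$, then $p$ is supported on $Y_S$. In that case $p$ is
also invariant under translation by $S$, since $W_x\rho W_x=\rho$ for $x\in S$.

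\subsection{Gentle maximum finding}

The next lemma is a variant of quantum threshold search \cite{BO21}. The idea of
smoothing a threshold with an exponential tail is from \cite{AR19,BO21}. We give a
proof because we need a version that uses a single copy of its input and has an
explicit time bound. For an integer $M\ge1$ and $\Delta\in(0,1]$, set
\begin{equation}\label{eq:params}
\kappa=10^{-3},\quad \Lambda=\Big\lceil\frac{41M}\Delta\Big\rceil,\quad
\lambda=\frac2\Delta\ln(100\Lambda),\quad
\gamma=\frac\kappa{2\lambda},\quad \beta=\Big(\frac\kappa\Lambda\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:max}
Let $\calA_1,\dots,\calA_M$ be quantum circuits. Suppose that on input $\Xi$, the
circuit $\calA_j$ outputs $X_j\in[0,1]$ with $\Pr[|X_j-x_j|>\gamma]\le\beta$, for
some unknown $x_j\in[0,1]$. Then from one copy of the state $\Xi$ we can find, with
probability at least $0.95$, an index $j$ with $x_j\ge\max_{j'}x_{j'}-\Delta$. The
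time is polynomial in $M/\Delta$ and the circuit sizes.
\end{lemma}

\begin{proof}
Defer all measurements. Let $\Psi$ be a purification of $\Xi$ together with a blank
workspace shared by the circuits. Running $\calA_j$, reading its output register
and undoing $\calA_j$ measures an observable $\widehat X_j$, whose distribution in
$\Psi$ is that of $X_j$.

Go through the thresholds $\theta=1,1-\Delta/20,1-2\Delta/20,\dots$ in
$[-\Delta,1]$, and for each threshold go through all $j$. This makes at most
$\Lambda$ steps. At step $i=(\theta,j)$, put
$g(x)=\frac12\min\{1,e^{\lambda(x-\theta)}\}$ and perform the measurement with
Kraus operators
\[
E_i=g(\widehat X_j)^{1/2},\qquad G_i=(I-g(\widehat X_j))^{1/2}.
\]
On the first outcome, halt and output $j$. To implement the step, run $\calA_j$,
rotate a fresh qubit controlled on the output, undo $\calA_j$, and measure the
qubit.

Put $p_i=g(x_j)$ and $q_i=\prod_{l\le i}(1-p_l)$. First consider the classical
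process that halts at step $i$ with probability $p_iq_{i-1}$. Let
$x_*=\max_jx_j$. At least ten thresholds lie in $[x_*-\Delta/2,x_*]$, and each has
a step with $p_i=1/2$. So, except with probability $2^{-10}$, the process halts at
a threshold $\theta\ge x_*-\Delta/2$. At these thresholds, the steps with
$x_j<x_*-\Delta$ have total probability at most
$\Lambda e^{-\lambda\Delta/2}=0.01$. Thus the classical process succeeds with
probability at least $0.98$.

We compare the quantum process with it. If $|x-x_j|\le\gamma$, then
$|g(x)-p_i|\le\kappa p_i$. Since $g\le1/2$, it follows that
\[
\|(G_i-\sqrt{1-p_i})\Psi\|\le\kappa p_i+\sqrt\beta,\qquad
\|(E_i-\sqrt{p_i})\Psi\|\le\kappa\sqrt{p_i}+\sqrt\beta .
\]
Also $\sum_ip_i\sqrt{q_{i-1}}\le2\sum_i(\sqrt{q_{i-1}}-\sqrt{q_i})\le2$. Let
$\Psi_i=G_i\cdots G_1\Psi$. Each $G_l$ is a contraction, so induction gives
\[
\|\Psi_i-\sqrt{q_i}\,\Psi\|
\le\sum_{l\le i}\sqrt{q_{l-1}}\,(\kappa p_l+\sqrt\beta)\le3\kappa .
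\]
Therefore
\[
\|E_i\Psi_{i-1}\|\ge|\langle E_i\Psi|\Psi_{i-1}\rangle|
\ge\sqrt{p_iq_{i-1}}-4\kappa\sqrt{p_i}-\sqrt\beta .
\]
If $h,a,e\ge0$ and $h\ge a-e$, then $h^2\ge a^2-2ae$. So the quantum process halts
at step $i$ with probability at least
$p_iq_{i-1}-8\kappa p_i\sqrt{q_{i-1}}-2\sqrt\beta$. Summing over the steps with
$x_j\ge x_*-\Delta$ gives success probability at least $0.98-18\kappa>0.96$.
Implementing the rotations to precision $1/\poly(\Lambda)$ loses at most $0.01$.
\end{proof}

Taking $X_j$ to be an empirical frequency and applying Hoeffding's inequality gives
the following form of \cite{BO21}.

\begin{corollary}\label{cor:select}
Given $M$ accept/reject circuits and $O(\Delta^{-2}\log^3(2M/\Delta))$ copies of
their common input state, we can find with probability at least $0.95$ a circuit
whose acceptance probability is within $\Delta$ of the largest. The time is
polynomial in $M/\Delta$ and the circuit sizes.
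\end{corollary}

\section{Agnostic tomography of Clifford unitaries}\label{sec:cliff}

This section proves Theorem~\ref{thm:cliff}. We first reduce the problem to finding
a stabilizer state that is stable in the sense below. We then show how to isolate
such a state, and finally give the algorithm.

\subsection{Stable stabilizer states}

Let $\phi$ be a stabilizer state with subspace $S$. Its \emph{neighbors} are the
states $(\phi+\omega W_u\phi)/\sqrt2$ with $u\notin S$ and $\omega^4=1$. Each
neighbor is a stabilizer state whose subspace contains the hyperplane
$S\cap u^\perp$ of $S$.

\begin{definition}
For $\eta>0$, a stabilizer state $\phi$ is \emph{$\eta$-stable} for $\rho$ if every
neighbor $\phi'$ has $F(\phi')\le2F(\phi)-\eta$.
\end{definition}

This is an additive version of the approximate local maximizers of \cite{CGYZ25}.
By Fact~\ref{fact:stab}(d) and the identity $\ket{0^k}\bra{0^k}=2^{-k}\sum_sZ^s$,
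every stabilizer state on $AB$ satisfies
\begin{equation}\label{eq:round}
\phi=2^{-k/2}\sum_{s\in\{0,1\}^k}\sket{C_s},\qquad
C_s=C_A(I\otimes Z^s)C_B^{\mathsf T}.
\end{equation}
We compute $C_A$ and $C_B$ deterministically from a canonical tableau, so they
depend only on $\phi$. For a bit string $s$ of length at least $k$, put
$\Round(\phi,s)=C_{s_1\cdots s_k}$. For shorter strings put $\Round(\phi,s)=I$. The
next lemma is the argument of \cite[Section~3]{DJJMP26} in additive form.

\begin{lemma}\label{lem:round}
Suppose $\opt\ge\tau\ge4\eta>0$, and let $J=\lceil\log(2/\tau)\rceil$. There are an
$\eta$-stable state $\phi$ and a string $s\in\{0,1\}^J$ with $F(\phi)\ge\opt$ and
$F(\Round(\phi,s))\ge\opt-\eta$.
\end{lemma}

\begin{proof}
Start at the Choi state $\phi_0$ of an optimal Clifford. While the current state is
not $\eta$-stable, move to a neighbor that violates the definition. Each move at
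least doubles $F-\eta$. So the walk stops after $j\le J$ moves, at an $\eta$-stable
state $\phi$ with $F(\phi)-\eta\ge2^j(\opt-\eta)$.

The subspaces of $\phi$ and $\phi_0$ meet in codimension at most $j$. The subspace
of $\phi_0$ has no nonzero element supported on $A$. Hence $k\le j$ in
\eqref{eq:round}. The triangle inequality for $\sqrt F$ now gives
$\max_sF(C_s)\ge2^{-k}F(\phi)\ge\opt-\eta$.
\end{proof}

Stability keeps Bell samples from concentrating on a hyperplane. Bounds of this
kind for Bell difference sampling appear in \cite{GIKL24,CGYZ25}. We need one for a
single Bell sample, with quadratic dependence on $\eta$ and no dependence on
$F(\phi)$.

\begin{lemma}\label{lem:halves}
Let $\phi$ be $\eta$-stable for a state $\rho$, with subspace $S$, and let
$u\notin S$. Each of the two sets $\{y\in Y_S:[u,y]=0\}$ and
$\{y\in Y_S:[u,y]=1\}$ has probability at least $\eta^2/8$.
\end{lemma}

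\begin{proof}
Put $f=F(\phi)>0$, $\phi'=W_u\phi$ and $\psi=\rho\phi/\sqrt f$. By Cauchy--Schwarz,
$\rho\ge\ket\psi\bra\psi$. We have $\langle\phi|\psi\rangle=\sqrt f$. Let
$a=\langle\phi'|\psi\rangle$. Stability gives $|\sqrt f\pm\omega a|^2\le4f-2\eta$
whenever $\omega^4=1$. The two numbers $\sqrt f\pm\omega a$ sum to $2\sqrt f$. So
each has modulus at least $2\sqrt f-\sqrt{4f-2\eta}\ge\eta/(2\sqrt f)$, and one has
modulus at least $\sqrt f$. Multiplying them, for $\omega=1$ and for
$\omega=\mathrm i$, gives $|f\pm a^2|\ge\eta/2$.

The unit vectors $v_\pm=(\phi\otimes\phi\pm\phi'\otimes\phi')/\sqrt2$ are fixed by
$W_x\otimes W_x$ for $x\in S$, and $(W_u\otimes W_u)v_\pm=\pm v_\pm$. So the two
sets have probabilities at least
\[
\bra{v_\pm}\rho\otimes\rho\ket{v_\pm}\ge|\langle v_\pm|\psi\otimes\psi\rangle|^2
=\tfrac12|f\pm a^2|^2\ge\eta^2/8 .\qedhere
\]
\end{proof}

We will also use a learner for the high-fidelity case, along the lines of
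\cite{GIKL24}.

\begin{lemma}\label{lem:decode}
Let $\sigma$ be an $N$-qubit state with $\bra\phi\sigma\ket\phi\ge0.9$ for a
stabilizer state $\phi$. Then $O(N+\log(1/\delta))$ copies of $\sigma$ and
polynomial time suffice to output $\phi$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $S$ be the subspace of $\phi$. For $x\in S$ we have $\Tr(W_x\sigma)^2\ge0.64$.
By Fact~\ref{fact:stab}(b), $\Tr(W_x\sigma)^2\le0.36$ for $x\notin S$. By
Hoeffding's inequality and a union bound, $O(N+\log(1/\delta))$ Bell samples give a
membership test for $S$ that is correct on all $4^N$ inputs.

The state $\phi$ is $0.8$-stable for $\sigma$. By Lemma~\ref{lem:halves}, the sum
of two Bell samples lies in $S$ and outside any given hyperplane of $S$ with
probability at least $2(0.08)^2$. There are fewer than $2^N$ hyperplanes. So
$O(N+\log(1/\delta))$ such sums contain a spanning set of $S$, which the membership
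test picks out. Finally, measure a basis of $S$ on $O(\log(1/\delta))$ copies and
take the most frequent outcome.
\end{proof}

\subsection{Isolation from a single set of Bell samples}

\begin{definition}
Given Bell samples $y_1,\dots,y_m$, an \emph{$R$-seed} is a code whose subspace lies
in the span of at most $R$ of the samples.
\end{definition}

An $R$-seed is specified by $R$ samples, $R$ vectors in their span, and $R$ signs.
So there are at most $m^R2^{R^2+R}$ of them, and they can be listed in time
polynomial in this number and $N$.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $0<\zeta\le\tau\le1/2$. Let $Q$ be a code with subspace $S$, where
$\dim S=N-t$ and $\Tr(Q\rho)\ge\tau$. Put
\[
K=2^{t+1}/\tau^2,\qquad r=\lceil6\log(100\cdot4^tK/\zeta)\rceil ,
\]
and draw $m\ge200r/\tau^2$ Bell samples.
\begin{enumerate}
\item[(a)] With probability at least $0.97$, there are subspaces $H\le S_0\le S$
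such that $Q_H$ is a $2r$-seed, $\dim S_0\ge N-t-\log K$, and
$\Tr((Q_H-Q_{S_0})\rho)\le\zeta$.
\item[(b)] Suppose also that $t=0$, that $Q=\ket\phi\bra\phi$ with $\phi$
$\eta$-stable, and that $m\ge8\eta^{-2}\ln(200K)$. With probability at least
$0.96$, there is a $4r$-seed $\Pi$ with $\Pi\phi=\phi$ and
$\Tr(\Pi\rho)\le F(\phi)+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y,y'$ be independent Bell samples conditioned to lie in $Y_S$, and let
$z=y+y'\in S^\perp$. For a linear functional $b:S^\perp\to\FF$, put
$\nu(b)=\Pr[b(z)=1]$. Then $\nu(b+b')\le\nu(b)+\nu(b')$. For any fixed
$y_*\in Y_S$ we have $1-2\nu(b)=(\E(-1)^{b(y+y_*)})^2\ge0$. By \eqref{eq:flat}
and \eqref{eq:coset},
\[
\sum_b(1-2\nu(b))=|S^\perp|\Pr[z=0]\le2^{N+t}\cdot2^{-N}\tau^{-2}=K/2 .
\]
So the set $\mathcal B=\{b:\nu(b)\le1/4\}$ has at most $K$ elements.

For a linear functional $a$ on $S$, let $Q^a$ be the code obtained from $Q$ by
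multiplying the eigenvalue of each $W_x$ by $(-1)^{a(x)}$. The weights
$w_a=\Tr(Q^a\rho)$ sum to one. Each $a$ has $4^t$ extensions to $S^\perp$.

Regard the samples as the start of an infinite sequence, and pair up the first $2r$
that lie in $Y_S$. Their sums are $r$ independent copies of $z$. Let $Z$ be their
span. Say that $b$ \emph{survives} if it vanishes on $Z$, which happens with
probability $(1-\nu(b))^r$. Each of the following events has probability at least
$0.99$.
\begin{enumerate}
\item The $2r$ chosen samples are among the first $m$. This follows from Markov's
inequality, since the expected waiting time is at most $2r/\tau^2$.
\item No $b$ with $1/8<\nu(b)\le1/4$ survives. Indeed, $K(7/8)^r\le0.01$.
\item The sum of $w_{b|_S}$ over the survivors $b\notin\mathcal B$ is at most
$\zeta$. Indeed, its expectation is at most $4^t(3/4)^r\le\zeta/100$.
\end{enumerate}
Assume all three, and let $\mathcal B_0$ be the set of survivors in $\mathcal B$.
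If $b,b'\in\mathcal B_0$, then $\nu(b),\nu(b')\le1/8$ by the second event. So
$b+b'$ lies in $\mathcal B$, and it survives. Thus $\mathcal B_0$ is a subspace,
and its dimension is at most $\log K$.

Put $H=Z\cap S$ and $S_0=\{x\in S:b(x)=0\text{ for all }b\in\mathcal B_0\}$. Then
$H\le S_0$, the code $Q_H$ is a $2r$-seed, and $S_0$ has the claimed dimension. The
operator $Q_H-Q_{S_0}$ is the sum of the $Q^a$ for which $a$ vanishes on $H$ but not
on $S_0$. Such an $a$ vanishes on $Z\cap S$, so it extends to a survivor $b$. This
$b$ does not vanish on $S_0$, so $b\notin\mathcal B$. The third event now gives
$\Tr((Q_H-Q_{S_0})\rho)\le\zeta$.

(b) Here $S^\perp=S$, and every nonzero $b$ has the form $[u,\cdot\,]$ with
$u\notin S$. The set $\mathcal B$ does not depend on the samples. So by
Lemma~\ref{lem:halves}, the following holds except with probability
$2Ke^{-m\eta^2/8}\le0.01$: for every nonzero $b\in\mathcal B$, there are two samples
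in $Y_S$ on whose sum $b$ equals $1$.

While some nonzero element of $\mathcal B_0$ vanishes on the current space, enlarge
$Z$ by such a sum. After at most $\log K\le r$ additions we reach a space $Z'\le S$
on which no nonzero element of $\mathcal B_0$ vanishes. The code $\Pi=Q_{Z'}$ is a
$4r$-seed. Every nonzero $a$ that vanishes on $Z'$ is a survivor outside
$\mathcal B$. Hence $\Tr((\Pi-Q)\rho)\le\zeta$.
\end{proof}

\subsection{Algorithm and analysis}

For a code $\Pi$, a string $s$ and a stabilizer state $\phi$ in the range of $\Pi$,
define
\[
\val(\Pi,s,\phi)=\max\Big\{\frac\tau4,\ \min\big\{20F(\phi)-18\Tr(\Pi\rho),\
F(\Round(\phi,s))\big\}\Big\}.
\]
The first term of the minimum makes the value exactly $\tau/4$ unless $\phi$ is a
state that Lemma~\ref{lem:decode} finds reliably after post-selection on $\Pi$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: agnostic tomography of Cliffords at scale $\tau$}

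\textbf{Input:} copies of $\rho$, and parameters $0<4\eta\le\tau\le1/2$.\\
\textbf{Output:} a Clifford unitary.
\begin{enumerate}
\item Draw the Bell samples required by Lemma~\ref{lem:isolate}(b) with
$\zeta=\tau/100$. List all pairs $(\Pi,s)$ of a $4r$-seed and a string
$s\in\{0,1\}^J$. Let $M$ be their number, and take $\gamma,\beta$ from
\eqref{eq:params} with $\Delta=\eta$.
\item For each pair, construct (but do not run) the following circuit
$\calA_{\Pi,s}$ on $m_1+m_2$ copies of $\rho$. Here
$m_1=O((n+\log(1/\beta))/\tau)$ and $m_2=O(\gamma^{-2}\log(1/\beta))$.
\begin{enumerate}
\item Measure $\{\Pi,I-\Pi\}$ on the first $m_1$ copies, and apply
Lemma~\ref{lem:decode} to those that pass. If this does not produce a stabilizer
state $\hat\phi$ in the range of $\Pi$, output $\tau/4$.
\item Otherwise use the other copies to estimate $F(\hat\phi)$, $\Tr(\Pi\rho)$ and
$F(\Round(\hat\phi,s))$ to within $\gamma/38$. Output the resulting estimate of
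$\val(\Pi,s,\hat\phi)$.
\end{enumerate}
\item Apply Lemma~\ref{lem:max} to these circuits and
$\Xi=\rho^{\otimes(m_1+m_2)}$, obtaining a pair $(\Pi,s)$.
\item Run step 2(a) for $\Pi$ on fresh copies and return $\Round(\hat\phi,s)$.
If step 3 or this run fails, return $I$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{claim}\label{claim:alg}
Algorithm~1 uses $O(n/\tau+\eta^{-2}\log^6(1/\eta))$ copies of $\rho$ and
$\poly(n,(1/\eta)^{\log(1/\tau)})$ time. If $\opt\ge\tau$, then with probability at
least $0.9$ its output $V$ satisfies $F(V)\ge\opt-2\eta$.
\end{claim}

\begin{proof}
Step 1 has $r=O(\log(1/\tau))$ and draws $O(\eta^{-2}\log(1/\tau))$ samples. So
$M=(1/\eta)^{O(\log(1/\tau))}$. Both $\log(1/\beta)$ and $\eta/\gamma$ are
$O(\log^2(1/\eta))$. The bounds on copies and time follow.

We next check that every circuit meets the hypothesis of Lemma~\ref{lem:max}. Fix a
seed $\Pi$ and put $w=\Tr(\Pi\rho)$. Whatever $\hat\phi$ is, step 2(b) estimates
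$\val(\Pi,s,\hat\phi)$ to within $\gamma$, except with probability $\beta/2$. Call
$\Pi$ \emph{decodable} if some stabilizer state $\phi_\Pi$ in its range has
$20F(\phi_\Pi)-18w>\tau/4$.

If $\Pi$ is not decodable, then $\val(\Pi,s,\hat\phi)=\tau/4$ for every possible
$\hat\phi$. The hypothesis holds with $x_{\Pi,s}=\tau/4$.

If $\Pi$ is decodable, then $w\ge F(\phi_\Pi)>0.9w$ and $w>\tau/8$. So the
post-selected state $\Pi\rho\Pi/w$ has fidelity above $0.9$ with $\phi_\Pi$. By a
Chernoff bound and Lemma~\ref{lem:decode}, step 2(a) outputs $\phi_\Pi$ except with
probability $\beta/2$. In particular $\phi_\Pi$ is unique. The hypothesis holds with
$x_{\Pi,s}=\val(\Pi,s,\phi_\Pi)$.

Now suppose $\opt\ge\tau$, and take $\phi$ and $s$ from Lemma~\ref{lem:round}. With
probability at least $0.96$, some seed $\Pi$ has $\Pi\phi=\phi$ and
$w\le F(\phi)+\tau/100$. For this seed,
$20F(\phi)-18w\ge2F(\phi)-0.18\tau\ge\opt$. So it is decodable, and
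$x_{\Pi,s}\ge\opt-\eta$. With probability at least $0.95$, step 3 then returns a
pair $(\Pi',s')$ with $x_{\Pi',s'}\ge\opt-2\eta>\tau/4$. Hence $\Pi'$ is decodable
and $F(\Round(\phi_{\Pi'},s'))\ge\opt-2\eta$. Step 4 outputs this Clifford except
with probability $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cliff}]
Put $\eta=\eps/16$. Go through the scales $\tau=1/2,1/4,\dots$, ending with the one
in $(\eps/4,\eps/2]$. At each scale, run Algorithm~1 independently
$\lceil\log(4/\delta)\rceil$ times and estimate the fidelity of each output to within
$\eta$. Keep the output with the largest estimate. Return it if this estimate is at
least $\tau+\eta$, or if the scale is the last one.

With $\eps^{-2}\polylog(1/(\eps\delta))$ copies, all the estimates are accurate
except with probability $\delta/2$. Except with a further probability $\delta/2$,
each of the first two scales with $\tau\le\opt$ has a successful run if it is
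reached. At those scales the kept output has estimate at least $\opt-3\eta$, so its
fidelity is at least $\opt-4\eta$.

The second of those scales has $\tau\le\opt/2$, so $\opt-3\eta\ge\tau+\eta$ and the
algorithm stops there at the latest. It can stop at a scale $\tau>\opt$ only if that
scale is the last one. In that case $\opt<\eps$, and every Clifford is a valid
answer. So the output is correct and the final scale is at least $\tau_*/4$. The
terms $n/\tau$ in Claim~\ref{claim:alg} form a geometric series, which gives the
stated bounds.
\end{proof}

\section{Agnostic tomography of circuits with few
\texorpdfstring{$T$}{T} gates}\label{sec:T}

This section proves Theorem~\ref{thm:T}. We may assume $\opt_t\ge\eps$, since
otherwise every output is valid. Set
\[
\eta=\eps/100,\qquad k=t+\lceil\log(2^{t+1}/\eps^2)\rceil,\qquad
\zeta=10^{-3}\eta^2/k^2 .
\]
Take $r$ from Lemma~\ref{lem:isolate} with $\tau=\eps$, and put $R=2r$ and
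$d=2k+R+t$. Then $k$, $R$ and $d$ are all $O(\ell)$. If $n\le d$, then $\calT_t(n)$
has $2^{O(\ell^2)}$ elements, and Corollary~\ref{cor:select} with $\Delta=\eta$
selects among them directly. So we assume $n>d$.

Let $V_*$ be an optimal circuit, written as in \eqref{eq:rot}. If a Pauli $P$
commutes with every $W_{x_i}$, then the Pauli $CPC^\dagger\otimes\overline P$ fixes
$\sket{V_*}$. So $\sket{V_*}$ lies in a code $Q$ whose subspace has dimension $N-t$,
and $\Tr(Q\rho)\ge\eps$. Call an $R$-seed $\Pi$ \emph{good} if there is a code
$\Pi_0\le\Pi$, with subspace $S_0$, such that
\begin{equation}\label{eq:good}
\Pi_0\sket{V_*}=\sket{V_*},\qquad\dim S_0\ge N-k,\qquad
\Tr((\Pi-\Pi_0)\rho)\le\zeta .
\end{equation}
By Lemma~\ref{lem:isolate}(a), $O(\ell/\eps^2)$ Bell samples yield a good seed with
probability at least $0.97$.

\subsection{Learning a small code}

The code $\Pi_0$ need not be determined by $\rho$ and $\Pi$. It is enough to learn a
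subcode that carries almost all of the weight.

\begin{lemma}\label{lem:code}
Given a good seed $\Pi$, we can find with probability at least $0.9$ a code
$\Pi'\le\Pi_0$ with $\Tr((\Pi-\Pi')\rho)\le\eta^2$. This takes
$(n/\eps+1/\eps^2)\poly(\ell)$ copies of $\rho$ and $\poly(n,2^\ell)$ time.
\end{lemma}

\begin{proof}
Let $w=\Tr(\Pi\rho)\ge\eps$ and $\sigma=\Pi\rho\Pi/w$. We obtain copies of $\sigma$
by post-selection.

\emph{Candidates.} Draw $O(N)$ batches of $2k+2$ Bell samples of $\sigma$. Every
subset sum within a batch is a candidate, so there are $L=O(N4^k)$ candidates. We
claim that those in $S_0$ span $S_0$ with probability at least $0.99$.

First replace $\sigma$ by $\sigma_0=\Pi_0\sigma\Pi_0/\Tr(\Pi_0\sigma)$, and let
$y_0,\dots,y_{2k+1}$ be a batch. The $2k+1$ vectors $y_i+y_0$ with $i\ge1$ lie in
$S_0^\perp$, and $\dim(S_0^\perp/S_0)\le2k$. So some nonempty subset of them has its
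sum in $S_0$. We can choose this subset using only the classes of the $y_i$ modulo
$S_0$. Given those classes, the $y_i$ are independent and uniform in them, so the
sum is uniform in $S_0$. It lies outside a given hyperplane of $S_0$ with
probability $1/2$.

By the gentle measurement lemma, the trace distance between $\sigma$ and $\sigma_0$
is at most $\sqrt{\zeta/\eps}$. So a batch drawn from $\sigma$ gives a candidate in
$S_0$ outside the hyperplane with probability at least
$1/2-(4k+4)\sqrt{\zeta/\eps}\ge1/4$. A union bound over hyperplanes proves the claim.

\emph{Filtering.} Put $e(x)=w(1-|\Tr(W_x\sigma)|)/2$. This is the weight of
$\Pi\rho\Pi$ on the less likely eigenspace of $W_x$. By \eqref{eq:good},
$e(x)\le\zeta$ for $x\in S_0$. A Bell sample of $\sigma$ has $W_x\otimes W_x=-1$
with probability between $e(x)/w$ and $2e(x)/w$.

Let $D$ be a large constant multiple of $\log L$. Post-select
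$m'=\lceil80kD/\eta^2\rceil$ fresh copies of $\rho$, and Bell-sample those that pass
in pairs. With probability at least $0.99$, the number of pairs is between $m'w/4$
and $m'w$. Keep a candidate $x$ if at most $D$ pairs have $W_x\otimes W_x=-1$. The
expected count is at most $2m'\zeta\le D/2$ when $x\in S_0$. It is at least $10D$
when $e(x)>\eta^2/(2k)$. By Chernoff and union bounds, with probability at least
$0.99$ every candidate in $S_0$ is kept, and every kept candidate has
$e(x)\le\eta^2/(2k)$.

\emph{The code.} A kept candidate has $|\Tr(W_x\sigma)|\ge1-\eta^2/\eps>0.9$. By
Fact~\ref{fact:stab}(b), the kept candidates span an isotropic space $S'\ge S_0$.
At most $k$ of them are needed to extend a basis of $S_0$ to a basis of $S'$. Let
$\Pi'$ be the product of $\Pi_0$ with the more likely eigenprojectors of these
additional Paulis. The union bound for commuting projectors gives
\[
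\Tr((\Pi-\Pi')\rho)\le\zeta+k\cdot\eta^2/(2k)\le\eta^2 .
\]
The algorithm knows $S'$. Measuring a basis of $S'$ on one copy of $\sigma$ reveals
the signs of $\Pi'$, except with probability $\eta^2/\eps$.

The number of copies is $O(Nk/\eps+k(k+\log N)/\eps^2)$. This is within the stated
bound because $\log N\le\eps N+\log(1/\eps)$.
\end{proof}

\subsection{Reducing the search to few qubits}

\begin{lemma}\label{lem:core}
Given a good seed $\Pi$ and a code $\Pi'$ as in Lemma~\ref{lem:code}, we can compute
in polynomial time Cliffords $C_1,C_2$ such that
\[
\max_{V_0\in\calT_t(d)}F\big(C_1(V_0\otimes I)C_2\big)\ge\opt_t-4\eta .
\]
\end{lemma}

\begin{proof}
Let $H\le S_0\le S'$ be the subspaces of $\Pi\ge\Pi_0\ge\Pi'$. We will apply local
Cliffords $C_A\otimes C_B$ to $\rho$, to the codes and to $\sket{V_*}$. This
preserves fidelities and the class $\calT_t(n)$, and $C_1,C_2$ undo the change at
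the end.

\emph{Choosing the frame.} Write $x=(x_A,x_B)$. Since $\sket{V_*}$ has maximally
mixed marginals, the map $x\mapsto x_A$ is injective on $S_0$. Its image has
codimension at most $k$ in $\FF^{2n}$. So the form $[x_A,y_A]$ has rank at least
$2(n-k)$ on $S_0$, and hence on $S'$. On $S'$ this form equals $[x_B,y_B]$, because
$S'$ is isotropic.

Find $n-k$ mutually orthogonal hyperbolic pairs for this form in $S'$. By
Fact~\ref{fact:stab}(c), local Cliffords map them to $X_i\otimes X_i$ and
$Z_i\otimes Z_i$ for $i>k$. A local Pauli makes all their signs positive. Now every
vector in the range of $\Pi'$ has $\ket{\EPR_{n-k}}$ on the last $n-k$ pairs of
qubits.

Each element of $S'$ commutes with these operators, so it acts on those pairs as
$W_u\otimes\overline{W_u}$ for some $u$. For every Clifford $D$ on the last $n-k$
qubits, $D\otimes\overline D$ fixes the range of $\Pi'$ pointwise. Since
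$\dim H\le R$, we can apply one such operator to make $H$ supported on the first
$k+R$ pairs. This completes the frame. Computing it used only $\Pi$ and $\Pi'$.

\emph{Moving the optimal circuit.} Call the last $n-k-R$ qubits the tail. For every
Pauli label $u$ on the tail, $(u,u)\in S'$. Let $E$ be the space of those $u$ with
$(u,u)\in S_0$. It has codimension at most $k$, because $\dim S'-\dim S_0\le k$. For
$u\in E$, the operator $W_u\otimes\overline{W_u}$ acts as a scalar on the range of
$\Pi_0$. It acts as $1$ on the range of $\Pi'\le\Pi_0$, so the scalar is $1$. Thus
it fixes $\sket{V_*}$, which means that $W_u$ commutes with $V_*$.

Write $V_*$ as in \eqref{eq:rot} in the new frame. The complement $E^\perp$ within
the tail and the tail parts of the $x_i$ together span at most $k+t$ dimensions.
Choose a Clifford $D$ on the tail that moves them into its first $k+t$ qubits, and
put $V'=DV_*D^\dagger$. Then $V'$ commutes with every Pauli on the last $n-d$
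qubits, and its rotations act only on the first $d$ qubits. So its Clifford factor
also commutes with every Pauli on the last $n-d$ qubits, and acts trivially there.
Hence $V'=V_0\otimes I$ with $V_0\in\calT_t(d)$.

\emph{Comparing fidelities.} We have $\sket{V'}=(D\otimes\overline D)\sket{V_*}$.
The operator $D\otimes\overline D$ commutes with $\Pi$ and satisfies
$\Pi'(D\otimes\overline D)=\Pi'$. So both Choi states lie in the range of $\Pi$, and
$\Pi'\sket{V'}=\Pi'\sket{V_*}$. Every unit vector $v$ in the range of $\Pi$ satisfies
\[
F(v-\Pi'v)=F((\Pi-\Pi')v)\le\Tr((\Pi-\Pi')\rho)\le\eta^2 .
\]
Therefore $\sqrt{F(V')}\ge\sqrt{F(V_*)}-2\eta$, and $F(V')\ge\opt_t-4\eta$.
\end{proof}

\subsection{Algorithm and analysis}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
Draw $O(\ell/\eps^2)$ Bell samples and list the $2^{O(\ell^2)}$ $R$-seeds. Assume
that one of them is good. For a seed $\Pi$ and a threshold $\theta$, define the
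following test.
\begin{enumerate}
\item Run the procedures of Lemmas~\ref{lem:code} and~\ref{lem:core}. Reject if they
cannot be completed within their resource bounds.
\item Use Corollary~\ref{cor:select} with $\Delta=\eta$ to choose $V$ among the
$2^{O(\ell^2)}$ circuits $C_1(V_0\otimes I)C_2$ with $V_0\in\calT_t(d)$. The
accept/reject circuits here are the projections onto their Choi states.
\item Estimate $F(V)$ to within $\eta$, with failure probability $2^{-c'\ell}$ for a
large constant $c'$. Accept and report $V$ if the estimate is at least $\theta$.
\end{enumerate}
The test acts on $b=(n/\eps+1/\eps^2)\poly(\ell)$ copies of $\rho$ and takes
$\poly(n,2^{\ell^2})$ time. If $\Pi$ is good, then $F(V)\ge\opt_t-5\eta$ with
probability at least $0.85$. So for $\theta\le\opt_t-6\eta$, the test for a good
seed accepts with probability at least $0.8$.

An \emph{attempt} at $\theta$ has two parts. First choose a seed by
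Corollary~\ref{cor:select}, with $\Delta=1/4$ and input state $\rho^{\otimes b}$.
Then run the test for that seed on fresh copies. An attempt uses $b\,\poly(\ell)$
copies. If $\theta\le\opt_t-6\eta$, it accepts with probability at least
$0.95\cdot0.55>1/2$.

Now bisect, starting from $[\theta_-,\theta_+]=[0,1]$ and the stored circuit $I$.
Make $O(\ell)$ attempts at the midpoint. If one accepts, store its circuit and raise
$\theta_-$ to the midpoint. Otherwise lower $\theta_+$ to the midpoint. Stop when
$\theta_+-\theta_-\le\eta$. There are $O(\ell^2)$ attempts in all. By a union bound,
with probability at least $0.95$ we maintain $\theta_+\ge\opt_t-6\eta$, and the
stored circuit always has fidelity at least $\theta_--\eta$. So with overall
probability at least $0.9$, the final circuit has fidelity at least $\opt_t-8\eta$.

Finally, repeat the whole procedure (or the direct selection, if $n\le d$)
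$O(\log(1/\delta))$ times. Estimate the fidelity of each result to within $\eta$ and
output the best. With probability at least $1-\delta$, its fidelity is at least
$\opt_t-10\eta\ge\opt_t-\eps$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We use a standard dimension count. Let $C$ be a uniformly random Clifford. Let
$\Phi$ apply $C$ with probability $\tau$, and otherwise output the maximally mixed
state. Then
\[
F(V)=\tau|\langle\!\langle V|C\rangle\!\rangle|^2+(1-\tau)4^{-n}.
\]
Since $\eps\le\tau/3$, Fact~\ref{fact:stab}(a) shows that $C$ is the only valid
output.

Suppose an algorithm makes at most $n/(20\tau)$ queries. Condition on the coins of
the channel, which are independent of $C$. With probability at least $0.9$, the
number $h$ of queries that apply $C$ is at most $n/2$. The purified final state is
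linear in $C^{\otimes h}$, so it lies in a space of dimension at most $4^{nh}$ that
does not depend on $C$. A measurement then identifies $C$ with probability at most
$4^{nh}/2^{n^2+2n}\le1/4$. So the algorithm succeeds with probability at most
$0.35$. This proves the bound $\Omega(n/\tau)$, and $\tau=3\eps$ gives
$\Omega(n/\eps)$.

Next let $\Phi_\pm$ apply $I$ with probability $1/2\pm2\eps$, and $Z_1$ otherwise.
For either channel, a valid output has fidelity at least $1/2+\eps$. The fidelities
of any $V$ with the two channels sum to at most $1$. So a valid output determines the
sign. Each query can be simulated with one toss of a coin of bias $\pm2\eps$, and
finding the sign of that bias takes $\Omega(1/\eps^2)$ tosses.
\end{proof}

\subsection{Time complexity}

The quantum exponential time hypothesis states that, for some $c_0>0$, no
bounded-error quantum algorithm decides 3-SAT on $v$ variables in time
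$O(2^{c_0v})$. By the sparsification lemma and the reductions of \cite{IPZ01}, the
same then holds for 3-colorability of $v$-vertex graphs, with another constant.

A \emph{quadratic phase} on $\{0,1\}^n$ is a function
\[
q(u)=\mathrm i^{\sum_ja_ju_j}(-1)^{\sum_{j<l}a_{jl}u_ju_l},
\qquad a_j\in\mathbb Z_4,\quad a_{jl}\in\FF .
\]
Each quadratic phase is the diagonal of a diagonal Clifford. The amplitudes of any
stabilizer state are proportional to a quadratic phase times the indicator of an
affine subspace \cite{DD03}. By Fact~\ref{fact:stab}(a), $|\E q|\le1/\sqrt2$ unless
$q\equiv1$.

\begin{lemma}\label{lem:diag}
If $\Phi$ applies a diagonal unitary with diagonal $f$, then
$\sqrt\opt=\max_q|\E fq|$, where $q$ ranges over quadratic phases.
\end{lemma}

\begin{proof}
Quadratic phases are closed under complex conjugation, so diagonal Cliffords give
the lower bound. Conversely, let $C$ be any Clifford. Up to scaling, its diagonal is
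obtained from $\sket C$ by applying CNOTs across the cut and projecting $B$ onto
$\ket{0^n}$. So the diagonal equals $a\,q\,\mathbf 1_X$ for a scalar $a$, a
quadratic phase $q$ and an affine subspace $X$. Unitarity gives $|a|\le1$. The
indicator $\mathbf 1_X$ is an average of signed characters, and a character times
$q$ is a quadratic phase. The triangle inequality gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:clique}
Let $G$ be a graph on $p$ vertices, split into nonempty classes
$\Gamma_1,\dots,\Gamma_k$ with $k\ge2$. Put $\eps=4^{-k}/(40p^2)$. There are a
diagonal unitary on $O(p)$ qubits, with entries computable in polynomial time, and an
explicit number $\theta$ with the following properties. We always have
$\opt\ge4^{-k}/2$. If $G$ has a clique with one vertex in each class, then
$\opt\ge\theta+4\eps$. Otherwise $\opt\le\theta$.
\end{lemma}

\begin{proof}
Index the coordinates of $\FF^p$ by vertices, and write $e_i$ and $e_u$ for unit
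vectors. For nonzero $x\in\FF^k$, define a set $L_x\subseteq\FF^p$ by
\[
L_{e_i}=\{e_u:u\in\Gamma_i\},\qquad
L_{e_i+e_j}=\{e_u+e_{u'}:u\in\Gamma_i,\ u'\in\Gamma_j,\ uu'\text{ an edge}\}
\quad(i\ne j),
\]
and $L_x=\emptyset$ otherwise. The sets have total size at most $p^2$. Put
$\mu=1/(10p^2)$ and $h=k+\binom k2$. For $y\in\FF^p$ define
\[
s(0,y)=1,\qquad s(x,y)=\mu\sum_{a\in L_x}(-1)^{a\cdot y}\quad(x\ne0).
\]
We turn $s$ into a function of modulus one using $3b$ more bits $z$. Let
\[
\chi(z)=\prod_{j=1}^b(-1)^{z_{3j-2}z_{3j-1}z_{3j}},\qquad
f(x,y,z)=s(x,y)+\mathrm i\,\chi(z)\sqrt{1-s(x,y)^2}.
\]
Our unitary has diagonal $f$.

\emph{The imaginary part is negligible.} The Gowers $U^3$ norm bounds the modulus of
the mean, is unchanged under multiplication by a quadratic phase, and is
multiplicative over disjoint sets of variables \cite[Chapter~11]{TV06}. The third
derivatives of $z_1z_2z_3$ do not all vanish, so $\|\chi\|_{U^3}=c_1^b$ for a
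constant $c_1<1$. For fixed $x$ and $y$, a quadratic phase $q(x,y,\cdot)$ is a unit
multiple of a quadratic phase in $z$. Hence $|\E fq-\E sq|\le c_1^b$ for every $q$.
Choose $b=O(k+\log p)$ with $c_1^b\le2^{-k}\mu/4$.

\emph{The real part encodes the clique problem.} We have
\[
2^k\,\E sq=\E_{y,z}\,q(0,y,z)
+\mu\sum_{x\ne0}\sum_{a\in L_x}\E_{y,z}\,q(x,y,z)(-1)^{a\cdot y}.
\]
If $q(0,\cdot,\cdot)\not\equiv1$, this has modulus at most $1/\sqrt2+0.1<1$.
Otherwise $q(x,y,z)=q(x,0,0)(-1)^{(Px)\cdot(y,z)}$ for a linear map $P$, and the
expression equals
\[
1+\mu\sum_{x\ne0}q(x,0,0)\,\mathbf 1\big[Px\in L_x\times\{0\}\big].
\]
At most $h$ of the indicators are nonzero. Exactly $h$ are nonzero if and only if
$Pe_i=(e_{u_i},0)$ for pairwise adjacent vertices $u_i\in\Gamma_i$. So
$2^k\max_q|\E sq|$ equals $1+\mu h$ if there is a clique, and is at most
$1+\mu(h-1)$ otherwise.

By Lemma~\ref{lem:diag}, $2^k\sqrt\opt$ is at least $1+\mu(h-1/4)$ in the first case
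and at most $1+\mu(h-3/4)$ in the second. Put $\theta=4^{-k}(1+\mu(h-3/4))^2$. The
two resulting bounds on $\opt$ differ by at least $4^{-k}\mu=4\eps$. Finally,
$q\equiv1$ shows that $\opt\ge4^{-k}(1-\mu/4)^2\ge4^{-k}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We start with the standard reduction from coloring to clique. Given a graph on $v$
vertices, split them into $k$ groups of nearly equal size. Let $\Gamma_i$ be the set
of assignments of three colors to the $i$th group. Join two assignments from
different classes if their union is a proper coloring of the two groups. Cliques
with one vertex in each class are exactly the proper 3-colorings. The new graph has
$p\le k\,3^{\lceil v/k\rceil}$ vertices.

Run the learner on the unitary from Lemma~\ref{lem:clique}, and estimate the
fidelity of its output to within $\eps$. The estimate is at least $\theta+2\eps$ if
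there is a clique, and at most $\theta+\eps$ otherwise. So this decides
3-colorability with bounded error. Each query, including an inverse or controlled
one, can be simulated to error $\delta'$ with $\poly(p,\log(1/\delta'))$ gates. We
take $\delta'$ to be a small multiple of the inverse of the learner's running time.
Both $n$ and $1/\eps$ are $2^{O(k+v/k)}$.

For the first statement take $k=\lceil\sqrt v\,\rceil$. A learner with running time
$\poly(n)(1/\eps)^{c\log(1/\eps)}$ then decides 3-colorability in time
$2^{O(cv)+o(v)}$.

For the second statement take the constant $k=\lfloor\frac12\log(1/(2\tau))\rfloor$,
so that $\opt\ge\tau$. A learner with running time $O((n/\eps)^{c\log(1/\tau)})$
then decides 3-colorability in time $O(2^{O(cv+v/k)})$.

The constants hidden in the terms $O(cv)$ and $O(cv+v/k)$ are absolute. So both
bounds contradict the hypothesis once $c$ and $\tau$ are small enough.
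\end{proof}

\begin{thebibliography}{DJJMP26}

\bibitem[ADGG26]{ADGG26} S.~Arunachalam, A.~Dutt, S.~Grewal, A.~Gupte.
Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.

\bibitem[AG04]{AG04} S.~Aaronson, D.~Gottesman.
Improved simulation of stabilizer circuits. \emph{Phys. Rev. A} 70, 052328, 2004.

\bibitem[AJEB26]{AJEB26} G.~Aguilar, S.~Jerbi, J.~Eisert, L.~Bittel.
Efficient learning of Clifford disentanglers and typical $t$-doped unitaries with
exponentially more $T$ gates. arXiv:2609.27565, 2026.

\bibitem[AR19]{AR19} S.~Aaronson, G.~Rothblum.
Gentle measurement of quantum states and differential privacy. \emph{STOC}, 2019.

\bibitem[BC26]{BC26} J.~Bri\"et, D.~Castro-Silva.
A near-optimal quadratic Goldreich--Levin algorithm. \emph{SODA}, 2026.

\bibitem[BO21]{BO21} C.~B\u adescu, R.~O'Donnell.
Improved quantum data analysis. \emph{STOC}, 2021.

\bibitem[CGYZ25]{CGYZ25} S.~Chen, W.~Gong, Q.~Ye, Z.~Zhang.
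Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic
estimation. \emph{STOC}, 2025.

\bibitem[DD03]{DD03} J.~Dehaene, B.~De~Moor.
Clifford group, stabilizer states, and linear and quadratic operations over GF(2).
\emph{Phys. Rev. A} 68, 042318, 2003.

\bibitem[DJJMP26]{DJJMP26} A.~Dutt, D.~Jacobs, J.~Jeang, S.~Mehraban, V.~Podolskii.
Learning Clifford-structured quantum unitaries and Hamiltonians.
arXiv:2608.09912, 2026.

\bibitem[FCY$^+$04]{FCYBC04} D.~Fattal, T.~Cubitt, Y.~Yamamoto, S.~Bravyi, I.~Chuang.
Entanglement in the stabilizer formalism. arXiv:quant-ph/0406168, 2004.

\bibitem[GIKL24]{GIKL24} S.~Grewal, V.~Iyer, W.~Kretschmer, D.~Liang.
Improved stabilizer estimation via Bell difference sampling. \emph{STOC}, 2024.

\bibitem[GIKL25]{GIKL25} S.~Grewal, V.~Iyer, W.~Kretschmer, D.~Liang.
Efficient learning of quantum states prepared with few non-Clifford gates.
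\emph{Quantum}, 2025.

\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, J.~Preskill.
Predicting many properties of a quantum system from very few measurements.
\emph{Nature Physics} 16, 1050--1057, 2020.

\bibitem[HKP21]{HKP21} H.-Y.~Huang, R.~Kueng, J.~Preskill.
Information-theoretic bounds on quantum advantage in machine learning.
\emph{Phys. Rev. Lett.} 126, 190505, 2021.

\bibitem[IPZ01]{IPZ01} R.~Impagliazzo, R.~Paturi, F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.} 63, 512--530, 2001.

\bibitem[LC22]{LC22} C.-Y.~Lai, H.-C.~Cheng.
Learning quantum circuits of some $T$ gates.
\emph{IEEE Trans. Inf. Theory} 68, 3951--3964, 2022.

\bibitem[LEO26]{LEO26} L.~Leone, J.~Eisert, S.~Oliviero.
The unbearable hardness of deciding about magic. arXiv:2602.22330, 2026.

\bibitem[LOLH24]{LOLH24} L.~Leone, S.~Oliviero, S.~Lloyd, A.~Hamma.
Learning efficient decoders for quasichaotic quantum scramblers.
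\emph{Phys. Rev. A} 109, 022429, 2024.

\bibitem[Low09]{Low09} R.~Low.
Learning and testing algorithms for the Clifford group.
\emph{Phys. Rev. A} 80, 052314, 2009.

\bibitem[Mon17]{Mon17} A.~Montanaro.
Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

\bibitem[TV06]{TV06} T.~Tao, V.~Vu.
\emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem[WLKD25]{WLKD25} C.~Wadhwa, L.~Lewis, E.~Kashefi, M.~Doosti.
Agnostic process tomography. \emph{PRX Quantum} 6, 040371, 2025.

\end{thebibliography}
\end{document}
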